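# Top-k Screening in Two-Stage Randomized Trials: A Correction and a Coin-Flip Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage randomized controlled trial (RCT) screens its treatments and then certifies a lower bound on the effect of a survivor. The main structural theorem of Cortes-Gomez, Raman, Singh and Wilder states that, for stochastically ordered outcomes, some optimal screening policy keeps the arms with the largest empirical means. As printed, the theorem is false. It stays false for policies that ignore the names of the arms: in a three-arm example, keeping the runner-up beats every top-k policy. We prove a corrected theorem, for symmetric policies under a likelihood ratio condition, and show that neither hypothesis can be dropped. It covers Bernoulli and equal-variance Gaussian outcomes, the two models named in the original paper. The proof conditions once and compares two vectors of independent coins. It needs no prior, no induction over swaps, and no result from selection theory.

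## 1 Introduction

An RCT with many treatments spreads its budget thinly, which weakens what it can certify about any one of them. Cortes-Gomez, Raman, Singh and Wilder [1] address this with one round of screening. A first stage decides which arms survive, and a second stage computes lower confidence bounds for the survivors. There are exponentially many possible sets of survivors, so it matters whether the designer can simply sort the arms by empirical mean and choose a cutoff. The theorem of [1, Section 3.1] asserts that such *top-k* policies attain the optimum whenever the outcome distributions are ordered by first-order stochastic dominance.

We ask how simply this can be proved. It cannot be proved as printed, because it fails for two separate reasons. The objective is evaluated at a fixed instance, so an unrestricted policy can name the best arm without looking at the data. Also, stochastic dominance does not make a larger empirical mean better evidence of a good arm. Our main result is therefore a corrected statement.

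This paper contributes three things. First, we give a short proof that every symmetric policy is matched or improved by the top-k policy that keeps the same number of arms, under a likelihood ratio condition. The number of arms kept may depend on the data. Second, we extend the comparison to all policies when the instance is drawn from an exchangeable prior. Third, we give a counterexample for each missing hypothesis, and show that the likelihood ratio condition is necessary already for two arms.

### 1.1 Related work

All references to [1] are to the arXiv version of October 2024. Its argument first compares the true means found at different empirical ranks (its Lemma 1), and then swaps arms into the selected set (its Lemma 2). Section 4 refutes both lemmas, and we use neither.

The closest valid results come from the theory of ranking and selection. Bahadur [2], Bahadur and Goodman [3], Lehmann [4] and Eaton [5] showed that, under likelihood ratio conditions, choosing the populations with the largest statistics is best among permutation-invariant rules. Gupta and Miescke [6] treat multistage elimination. Our corrected statement belongs to this family, and our Assumption 2 is Eaton's "property M" adapted to independent samples. We claim no novelty for the hypotheses or for the principle.

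What we simplify is the proof. The standard argument, as in [5], has four steps:

1. Place a uniform prior on the $n!$ relabelings of the instance.
2. Prove a transposition inequality for the posterior risk.
3. Chain transpositions to reach the sorted action.
4. Use invariance to return from the Bayes risk to the fixed instance.

We stay at the fixed instance and handle all disagreements between the two policies at once. A single conditioning replaces the four steps.

The ingredients of that conditioning are familiar elsewhere. Comparing a pair of observations with its transpose is the bivariate view of the likelihood ratio order [7]. Conditioning on unordered pairs to obtain independent coins is the device behind matched-pair inference [8] and knockoffs [9]. Here the two policies themselves determine the pairs. Finally, it is known that conditioning on a selection can reverse stochastic dominance [10], and our second counterexample is an instance of this.

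## 2 Setting Up Two-Stage RCTs

### 2.1 Problem Formulation

There are $n$ arms, with outcome distributions $D_1,\dots,D_n$ and finite means $\mu_1,\dots,\mu_n$. All draws are independent. The two stages have budgets $s_1,s_2\ge n$.

In the first stage, arm $i$ produces a sample $X_i\in\mathbb R^m$, where $m=\lfloor s_1/n\rfloor$. It also receives an independent seed $U_i$, uniform on $[0,1]$. We call $Z_i=(X_i,U_i)$ the *record* of arm $i$. Records, and with them arms, are ranked by decreasing empirical mean $\bar X_i$, with ties broken by the seeds. We discard the null event that two seeds coincide.

A *policy* is a measurable map $\pi$ from $\mathbf Z=(Z_1,\dots,Z_n)$ to a nonempty set of surviving arms. It may use the seeds to randomize.

**Definition 1 (Symmetric policy).** A policy is symmetric if permuting the records permutes the surviving set in the same way.

### 2.2 The Value of a Certificate

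If the set $A$ survives, each of its arms receives $\lfloor s_2/|A|\rfloor$ fresh draws, with empirical mean $\bar Y_i$. For a confidence parameter $\delta\in(0,1)$, the certificate of [1] is

$$L_A=\max_{i\in A}\bar Y_i-c(|A|),\qquad c(k)=\sqrt{\frac{k}{2s_2}\log\frac2\delta}.$$

Writing $v(A)=\mathbb E[L_A]$, the objective is

$$f(\pi)=\mathbb E\big[v(\pi(\mathbf Z))\big].$$

The results of Section 3 hold for any function $c$. Only Section 4 uses the formula.

## 3 Proving Optimality of Top-K Policies

### 3.1 Correcting the Statement

**Definition 2 (Top-k policy).** A top-k policy keeps the $k(\mathbf Z)$ highest-ranked arms, for some function $k$. The *counterpart* $\pi'$ of a policy $\pi$ is the top-k policy with $k(\mathbf Z)=|\pi(\mathbf Z)|$.

If $\pi$ is symmetric, so is $\pi'$. If $|\pi|$ depends only on the samples, as in [1], then so does $k$.

Our first assumption is the one made in [1].

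**Assumption 1.** If $\mu_a\ge\mu_b$, then $D_a$ first-order stochastically dominates $D_b$. That is, $D_a([u,\infty))\ge D_b([u,\infty))$ for all $u$.

For the second, let $p_i$ be the density of the whole sample $X_i$ with respect to a common dominating measure, such as the sum of the laws of $X_1,\dots,X_n$.

**Assumption 2.** If $\mu_a\ge\mu_b$, then for almost all $x,y\in\mathbb R^m$ with $\bar x\ge\bar y$,

$$p_a(x)\,p_b(y)\ \ge\ p_a(y)\,p_b(x).$$

In words, if two samples are shown without labels, the one with the larger mean is at least as likely as the other to come from the better arm.

Both assumptions hold, for every $m$, in a natural exponential family $D_i(du)\propto e^{\theta_i u}\nu(du)$. Indeed, if $\theta_a\ge\theta_b$, the ratio $dD_a/dD_b$ is nondecreasing. It is therefore at most $1$ below some point and at least $1$ above it, which gives dominance. In particular the means are ordered as the $\theta_i$ are, and equal means give equal laws. The left side of Assumption 2 is the right side multiplied by

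$$e^{m(\theta_a-\theta_b)(\bar x-\bar y)}\ge1.$$

This covers Bernoulli, equal-variance Gaussian and Poisson outcomes. Bernoulli means $0$ and $1$ follow by continuity.

**Theorem 1.** *Under Assumptions 1 and 2, every symmetric policy $\pi$ satisfies $f(\pi')\ge f(\pi)$. In particular, if $\pi^\star$ maximizes $f$ over symmetric policies, then some symmetric top-k policy has value $f(\pi^\star)$.*

The idea is to pair each arm kept only by $\pi'$ with an arm kept only by $\pi$, and then hide which record in each pair belongs to which arm. By symmetry, the pairing gives away nothing about what was hidden. Each pair is therefore an independent coin, which hands its better arm to $\pi'$ with probability at least $1/2$ and to $\pi$ otherwise. The full proof is in Appendix A.1.

### 3.2 Allowing Priors

Symmetry can be moved from the policy to the instance. Call a prior on $(D_1,\dots,D_n)$ *exchangeable* if it is invariant under permutations of the arms.

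**Corollary 1.** *Let $\mathcal P$ be an exchangeable prior on instances satisfying Assumptions 1 and 2, under which outcomes are integrable. Then every policy $\pi$, symmetric or not, satisfies $\mathbb E_{\mathcal P}[f(\pi')]\ge\mathbb E_{\mathcal P}[f(\pi)]$.*

This applies to a fixed instance whose arms are labeled at random. It also applies to Bernoulli or equal-variance Gaussian arms whose means are i.i.d. and integrable.

## 4 Counterexamples

We now examine the two hypotheses that Theorem 1 adds to [1].

**Dropping symmetry.** The printed theorem fails for two Bernoulli arms, at the value $\delta=0.1$ used in the experiments of [1].

**Proposition 1.** *Take two Bernoulli arms with $1>\mu_1>\mu_2>0$, an even $s_2$, and $\delta\le0.1$. The constant policy $\{1\}$ is strictly better than every top-k policy.*

**Dropping the likelihood ratio condition.** One might regard symmetry as implicit in [1]. That does not rescue the theorem, even for policies that see only the ranking.

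**Proposition 2.** *For $n=s_1=3$ and any $s_2$ and $\delta$, there is an instance with outcomes in $[0,1]$ that satisfies Assumption 1, and on which keeping only the second-ranked arm is strictly better than every top-k policy.*

In this instance the best arm ranks first with probability $29/81$ and second with probability $32/81$. This contradicts Lemmas 1 and 2 of [1]. The proof of its Lemma 1 applies stochastic dominance to two arms after conditioning on the ranks of the others, and dominance need not survive that conditioning.

**Weakening the likelihood ratio condition.** For two arms, no weaker condition gives the theorem at all confidence levels.

**Proposition 3.** *Let $n=2$ and $\mu_1>\mu_2$.*

*(a) If Assumption 2 fails, then for all sufficiently small $\delta$ some symmetric policy is strictly better than every top-k policy.*

*(b) If $D_1$ and $D_2$ have the same null sets and Assumption 2 holds for every $m$, then $D_1(du)\propto e^{\theta u}D_2(du)$ for some $\theta$.*

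Consider a stochastically ordered family of distributions with common null sets. By Theorem 1 and Proposition 3, top-k policies are optimal among symmetric policies, for all instances from the family, all budgets and all $\delta$, exactly when the family is contained in a natural exponential family.

## 5 Conclusion and Limitations

Optimality of top-k screening reduces to the fact that a monotone function of independent coins has a larger mean when each coin is more likely to land heads. The reduction needs symmetry and a likelihood ratio condition, and the statement in [1] is false if either is omitted.

Our necessity result concerns pairs of arms, and hence families of distributions. A particular instance may violate Assumption 2 and still have an optimal top-k policy. We do not address how to choose $k$, or the greedy approximation guarantee of [1] for general priors. The sample splitting bound of [1] invokes the printed theorem, so its benchmark would need to be revisited.

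## References

[1] S. Cortes-Gomez, N. Raman, A. Singh and B. Wilder. Data-driven design of randomized control trials with guaranteed treatment effects. arXiv:2410.11212, October 2024. A later version, not examined here, appears in *ICML*, PMLR 267:11313–11327, 2025.

[2] R. R. Bahadur. On a problem in the theory of k populations. *Ann. Math. Statist.* 21, 1950.

[3] R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Ann. Math. Statist.* 23, 1952.

[4] E. L. Lehmann. On a theorem of Bahadur and Goodman. *Ann. Math. Statist.* 37:1–6, 1966.

[5] M. L. Eaton. Some optimum properties of ranking procedures. *Ann. Math. Statist.* 38:124–137, 1967.

[6] S. S. Gupta and K. J. Miescke. Sequential selection procedures: a decision theoretic approach. *Ann. Statist.* 12, 1984.

[7] J. G. Shanthikumar and D. D. Yao. Bivariate characterization of some stochastic order relations. *Adv. Appl. Probab.* 23, 1991.

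[8] P. R. Rosenbaum. Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74, 1987.

[9] E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 2018.

[10] T. Noe. Selection and stochastic order. Working paper, 2016.

## A Proofs

### A.1 Proof of Theorem 1

The sets $\pi'\setminus\pi$ and $\pi\setminus\pi'$ have the same size. List each in rank order and pair corresponding entries. In each pair, $\pi'$ keeps the higher-ranked arm and $\pi$ keeps the lower-ranked one.

Fix a possible value $C$ of $\pi\cap\pi'$ and a possible collection of unordered pairs $\{a_1,b_1\},\dots,\{a_r,b_r\}$, named so that $\mu_{a_t}\ge\mu_{b_t}$. Let $E$ be the event that these values occur. Finitely many such events partition the sample space, so it suffices to show that $\mathbb E[\mathbf 1_E\,v(\pi')]\ge\mathbb E[\mathbf 1_E\,v(\pi)]$.

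Let $\mathcal G$ be the $\sigma$-field generated by the unordered pairs of records $\{Z_{a_t},Z_{b_t}\}$ and the records of the other arms. By symmetry, exchanging $Z_{a_t}$ with $Z_{b_t}$ only exchanges the names $a_t$ and $b_t$ in the ranking, in $\pi$ and in $\pi'$. This changes neither $C$ nor any unordered pair. So $E$ is invariant under each exchange, which means that $E\in\mathcal G$.

Let $\xi_t$ be the indicator that $a_t$ outranks $b_t$. The arms are independent and the fixed pairs are disjoint, so $\xi_1,\dots,\xi_r$ are independent given $\mathcal G$. If $x$ and $y$ are the samples in the higher and lower record of pair $t$, then Assumption 2 gives

$$q_t:=\Pr(\xi_t=1\mid\mathcal G)=\frac{p_{a_t}(x)\,p_{b_t}(y)}{p_{a_t}(x)\,p_{b_t}(y)+p_{a_t}(y)\,p_{b_t}(x)}\ \ge\ \frac12 .$$

For $e\in\{0,1\}^r$, put

$$F(e)=v\big(C\cup\{a_t:e_t=1\}\cup\{b_t:e_t=0\}\big).$$

On $E$ we have $v(\pi')=F(\xi)$ and $v(\pi)=F(\mathbf 1-\xi)$. Moreover, $F$ is nondecreasing. To see this, generate the second-stage draws of $a_t$ and $b_t$ by applying their quantile functions to the same uniform variables. Assumption 1 gives $\bar Y_{a_t}\ge\bar Y_{b_t}$, so replacing $b_t$ by $a_t$ cannot lower the certificate.

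Given $\mathcal G$, both $\xi$ and $\mathbf 1-\xi$ are vectors of independent coins, with respective biases $q_t\ge1-q_t$. Raising the bias of a coin cannot lower the mean of a nondecreasing function. Hence

$$\mathbb E[F(\xi)\mid\mathcal G]\ \ge\ \mathbb E[F(\mathbf 1-\xi)\mid\mathcal G].$$

Multiplying by $\mathbf 1_E$ and taking expectations gives the required inequality, so $f(\pi')\ge f(\pi)$. The counterpart of a maximizer $\pi^\star$ is symmetric, so it is also a maximizer. ∎

*Remark.* The proof uses $v$ only through the monotonicity of $F$. Taking $v(A)=\Pr(L_A\ge u)$ shows that the certificate of $\pi'$ stochastically dominates that of $\pi$. Taking $v(A)=\max_{i\in A}\mu_i-c(|A|)$ covers the variant of the objective used in the appendix of [1].

### A.2 Proof of Corollary 1

Add a second independent uniform seed to each record. This does not affect the proof of Theorem 1. Let $\tilde\pi$ list the original records in the order of the new seeds, apply $\pi$ to the list, and keep the arms whose records are chosen.

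The policy $\tilde\pi$ is symmetric, and its value is the average of $f(\pi)$ over all relabelings of the instance. The value of its counterpart is the same average of $f(\pi')$. Apply Theorem 1 to $\tilde\pi$ and integrate over $\mathcal P$. By exchangeability, the averaging changes neither integral. ∎

### A.3 Proof of Proposition 1

Suppose both arms survive, and put $W=\bar Y_2-\bar Y_1$. Then $\mathbb EW<0$ and $\operatorname{Var}W\le1/s_2$, so

$$\mathbb E\max(\bar Y_1,\bar Y_2)-\mu_1=\mathbb EW^+\le\mathbb E(W-\mathbb EW)^+=\tfrac12\,\mathbb E|W-\mathbb EW|\le\frac1{2\sqrt{s_2}}.$$

On the other hand,

$$c(2)-c(1)\ge\Big(1-\frac1{\sqrt2}\Big)\sqrt{\frac{\log20}{s_2}}>\frac{0.506}{\sqrt{s_2}}.$$

Thus $v(\{1\})>v(\{1,2\})$. Also $v(\{1\})>v(\{2\})$, since $\mu_1>\mu_2$. Arm 2 ranks first with positive probability, and on that event every top-k policy keeps one of these two inferior sets. ∎

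### A.4 Proof of Proposition 2

Choose $\varepsilon>0$ with $2\varepsilon<\min\{1,\,c(2)-c(1)\}$. Every arm takes the *high* value $\frac12+\varepsilon$ with probability $\frac23$. Otherwise arm 1 takes the value $\frac12$, and arms 2 and 3 take the value $\frac12-\varepsilon$. Assumption 1 holds, and $\mu_1-\mu_2=\mu_1-\mu_3=\varepsilon/3$.

Each singleton has value at least $\frac12-\varepsilon-c(1)$. Each larger set has value at most $\frac12+\varepsilon-c(2)$, which is smaller. So the best top-k policy always keeps exactly the first-ranked arm.

The first stage observes each arm once. The number of high values among arms 2 and 3 is $0$, $1$ or $2$, with probabilities $\frac19,\frac49,\frac49$. Splitting on whether arm 1 is high, and breaking ties uniformly, we get

$$\Pr(\text{arm 1 is first})=\frac23\Big(\frac19+\frac49\cdot\frac12+\frac49\cdot\frac13\Big)+\frac13\cdot\frac19=\frac{29}{81},$$

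$$\Pr(\text{arm 1 is second})=\frac23\Big(\frac49\cdot\frac12+\frac49\cdot\frac13\Big)+\frac13\cdot\frac49=\frac{32}{81}.$$

Keeping the second-ranked arm therefore gains $\frac3{81}\cdot\frac\varepsilon3>0$ over the best top-k policy. ∎

### A.5 Proof of Proposition 3

(a) As $\delta\to0$, the gap $c(2)-c(1)$ tends to infinity. For small $\delta$ we therefore have $v(\{1,2\})<v(\{2\})<v(\{1\})$, and the best top-k policy keeps exactly the first-ranked arm. By hypothesis, the set

$$B=\{(x,y):\ \bar x\ge\bar y,\ \ p_1(x)p_2(y)<p_1(y)p_2(x)\}$$

has positive measure. Consider the symmetric policy that keeps the second-ranked arm when the two samples, listed in rank order, lie in $B$, and keeps the first-ranked arm otherwise. Its gain over the best top-k policy is

$$(\mu_1-\mu_2)\int_B w(x,y)\,\big[p_1(y)p_2(x)-p_1(x)p_2(y)\big]>0,$$

where $w=1$ if $\bar x>\bar y$ and $w=\frac12$ if $\bar x=\bar y$.

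(b) Let $\ell=\log(dD_1/dD_2)$, let $W,W'$ be independent draws from $D_2$, and let $K\subseteq\mathbb R^2$ be the support of the vector

$$\big(W-W',\ \ell(W)-\ell(W')\big).$$

Note that $K=-K$. Divide Assumption 2 by $p_2(x)p_2(y)$ and take logarithms. It then says that a sum of $m$ independent copies of this vector almost surely avoids the open quadrant $Q=(0,\infty)\times(-\infty,0)$. Every sum of $m$ points of $K$ lies in the support of that random sum. Since $m$ is arbitrary, the additive group generated by $K$ avoids $Q$.

Two linearly independent points of $K$ would generate a lattice, and this lattice would meet $Q$, because $Q$ contains arbitrarily large discs. So $K$ lies on a line through the origin. The line is not vertical, since otherwise $D_2$ would be a point mass and $D_1$ would equal it. If its slope is $\theta$, then

$$\ell(W)-\theta W=\ell(W')-\theta W'\quad\text{almost surely}.$$

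The two sides are independent, so both are almost surely constant. Hence $D_1(du)\propto e^{\theta u}D_2(du)$. ∎
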